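\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\Js}{J^{\star}}
\newcommand{\hsp}{\|h^{\star}\|_{\mathsf{sp}}}
\newcommand{\Ph}{\widehat{P}}

\title{Sample Complexity of Average-Reward Q-Learning:\\
One Lemma for the Single-agent and Federated Settings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Jiao, Woo, Li, Joshi and Chi (2026) showed that Q-learning with increasing
discount factors estimates the optimal average reward of a weakly communicating
MDP to accuracy $\varepsilon$ with $\widetilde O(SAH^3/(M\varepsilon^3))$ samples
at each of $M$ agents and $\widetilde O(H/\varepsilon)$ communication rounds,
where $H$ measures the span of the optimal bias. We derive their single-agent and
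federated theorems, for both of their groups of parameters, from one short lemma.
The only outside inputs are the Bellman equation and Hoeffding's inequality. Our
bound holds for every $M$. It makes explicit a restriction on $M$ that the
original federated statement omits, and an example shows that this restriction
is necessary.
\end{abstract}

\section{Introduction}

A natural way to estimate the optimal average reward $\Js$ of a Markov decision
process (MDP) is to run Q-learning in epochs while the discount factor $\gamma$
increases to one. \citet[Theorems 1 and 2]{jiao} proved that, with $M$ agents and
$T$ iterations, this method has error of order $(MT)^{-1/3}$. They treat two
groups of parameters by two different arguments, and then adapt each argument to
the federated setting.

This paper replaces the four analyses by one. Imagine a learner who knows $\Js$
and the optimal bias $h$, and who averages the quantities $r(s,a)-\Js+h(s')$ using
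the samples and step sizes of the algorithm. Its estimate is a weighted mean of
independent variables. Subtract $\Js$ and $1-\gamma$ times this estimate from the
Q-learning iterate. The reward and the additive noise cancel, and the norm of what
remains satisfies a linear scalar recursion from one communication round to the
next.

\subsection{Our contribution}

\begin{itemize}
\item \textbf{One lemma for all four schedules.}
Lemma~\ref{lem:key} bounds the error in an epoch for arbitrary step sizes,
communication times and number of agents. For the first group of parameters we
apply it once. For the second we apply it to each epoch and add the results.
Table~\ref{tab} shows which tools are no longer needed.

\item \textbf{The same guarantees for the same algorithms.}
We recover the error bounds, including the power of the logarithm, and the sample
and communication complexities. For the first group the proof reduces the factor
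$\log^4$ to a single logarithm.

\item \textbf{The range of linear speedup.}
The original proofs assume a span of at least constant order, and they implicitly
bound $M$ in terms of $T$. The original statements contain neither condition.
Proposition~\ref{prop} shows that both are needed, and that linear speedup ends at
about $H^2/\varepsilon^2$ agents.
\end{itemize}
The policy-learning result of \citet[Theorem 3]{jiao} concerns another schedule
and is not treated here.

\subsection{Related work}

\paragraph{Average-reward Q-learning.}
\citet{jin} studied Q-learning with increasing discount factors under a mixing
assumption. The closest work is \citet{jiao}, which contains the only earlier proof
of these theorems known to us. Our reference point $\Js+(1-\gamma)q$, with $q$ the
bias Q-function, is suggested by the classical expansion of discounted values near
$\gamma=1$ \citep{puterman}. \citet{jiao} already use it for their second group.
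Other algorithms have also been analyzed: anchored iteration with variance
reduction \citep{lee}, lazy Q-learning under a reachability assumption
\citep{chen}, and relative value iteration Q-learning \citep{kar}. The first two
achieve $\varepsilon^{-2}$ dependence, but these results do not concern the
iterates studied here.

\paragraph{Stochastic approximation.}
Subtracting a running average of the noise is a standard device
\citep{tsitsiklis,bravocominetti}. We use it in the form of \citet{wainwright}, who
evaluates the noise at a deterministic vector, the discounted optimal value.
\citet{jiao} evaluate the noise at the same vector for their first group. The
telescoping sum in Appendix~\ref{app:second} is familiar from Halpern iteration;
see \citet{bravocontreras} for its stochastic version. The simplification here
comes from evaluating the noise at the bias $h$ for every schedule, and from
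treating a whole communication round as one step.

\begin{table}[t]
\centering\small
\begin{tabular}{llll}
\toprule
 & Jiao et al., first group & Jiao et al., second group & This paper, both groups\\
\midrule
Reference point & discounted optimum & $\Js+(1-\gamma)q$ & $\Js+(1-\gamma)q$\\
Discounted theory & \citet{wang} & none & none\\
Noise evaluated at & discounted optimum & random iterate & bias $h$\\
Concentration & Hoeffding & Bernstein, random variance & Hoeffding\\
Error propagation & maxima over & products of policy matrices, & scalar one-step\\
 & sliding windows & Gr\"onwall-type recursion & recursion\\
\bottomrule
\end{tabular}
\caption{Ingredients of the proofs.}
\label{tab}
\end{table}

\paragraph{Notation.}
The symbol $\|\cdot\|$ denotes the maximum norm, and scalars are added to vectors
entrywise. Positive constants $c,C$, and those hidden in $\lesssim$ and $\gtrsim$,
depend only on the constant $c_N$ of the schedules. Only $\widetilde O$ hides
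logarithms.

\section{Problem Formulation}

Consider an MDP with $S$ states, $A$ actions, rewards $r\in[0,1]^{SA}$ and
transition matrix $P\in\mathbb R^{SA\times S}$. We assume that it is weakly
communicating. Then $\Js\in[0,1]$ does not depend on the initial state, and the
optimal bias $h^\star$ solves the Bellman equation \citep{puterman}
\begin{equation}\label{eq:bellman}
\Js+h^\star(s)=\max_a\,(r+Ph^\star)(s,a).
\end{equation}
We use no other consequence of weak communication.

The algorithms run for $K$ epochs of lengths $N_1,\dots,N_K$ on $M\ge1$ agents.
With $\delta\in(0,1)$ the failure probability, put
\[
H=\max\{1,\hsp\},\qquad T_k=\sum_{i\le k}N_i,\qquad T=T_K,\qquad
L=\log\frac{4MSAT}{\delta}.
\]
The constant $c_N$ is a sufficiently large integer, and epoch lengths are rounded
up. Since the schedules involve $\log\log(SA/\delta)$, we take $SA/\delta\ge2$,
which is automatic unless $S=A=1$.

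\section{Single-agent Average-reward Q-Learning}

\subsection{Algorithm}

The algorithms and parameters in this section and the next are those of
\citet{jiao}. At step $t$ of epoch $k$, a generative model supplies an independent
next state for every pair $(s,a)$. Let $P_{k,t}\in\{0,1\}^{SA\times S}$ be the
stochastic matrix that records these draws. Starting from $Q_{1,0}=0$, and with
$Q_{k+1,0}=Q_{k,N_k}$, the update is
\begin{equation}\label{eq:update}
Q_{k,t}=(1-\eta_{k,t})Q_{k,t-1}
+\eta_{k,t}\bigl((1-\gamma_k)r+\gamma_kP_{k,t}V_{k,\iota(k,t)}\bigr),
\qquad V_{k,t}(s)=\max_aQ_{k,t}(s,a).
\end{equation}
Here $\iota(k,t)$ is the largest element of $\{0\}\cup\cC(k)$ strictly below $t$,
and $\cC(k)$ is the set of times at which the value function is refreshed.
\begin{itemize}
\item The first group of parameters has $\cC(k)=\{1,\dots,N_k\}$ and
\[
N_k=c_N2^k,\qquad 1-\gamma_k=\frac{2\log(4N_k)}{N_k^{1/3}},\qquad
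\frac1{\eta_{k,t}}=1+\frac{t^{2/3}}{8\log(4t)}.
\]
\item The second group has $\cC(k)=\{N_k\}$ and
\[
N_k=c_Nk^2\log^5(k+1)\log^3\frac{SA}\delta,\qquad \gamma_k=\frac k{k+1},\qquad
\frac1{\eta_{k,t}}=1+\frac{N_k}{4\log T_k}.
\]
\end{itemize}

\subsection{Analysis: optimal value estimation}

\begin{theorem}\label{thm:single}
Let $M=1$. For either group and every $K\ge1$, with probability at least
$1-\delta$,
\[
\|Q_{K,N_K}-\Js\|\le\frac{CHL^4}{T^{1/3}}.
\]
For $\varepsilon\in(0,1]$, a suitable $K$ gives error at most $\varepsilon$ with
$SAT=\widetilde O(SAH^3/\varepsilon^3)$ samples.
\end{theorem}

Appendix~\ref{app:analysis} proves this theorem together with its federated
counterpart.

\section{Federated Average-reward Q-Learning}

\subsection{Algorithm}

Each of the $M$ agents applies \eqref{eq:update} to its own table, with its own
independent samples. At the times in $\cC(k)$ a server replaces all tables by their
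average, and $V_{k,\iota(k,t)}$ is computed from this common table. We write
$Q_{k,t}$ for the average of the tables at any time $t$.
\begin{itemize}
\item The first group of parameters is
\[
N_k=c_N2^k,\qquad 1-\gamma_k=\frac{2\log(4MN_k)}{(MN_k)^{1/3}},\qquad
\frac1{\eta_{k,t}}=1+\frac{t^{2/3}}{8M^{1/3}\log(4Mt)}.
\]
The set $\cC(k)$ consists of $N_k$ and the smaller positive multiples of
$g_k=\bigl\lceil 2\log\bigl(\tfrac1{1-\gamma_k}\bigr)/\eta_{k,N_k}\bigr\rceil$.
\item The second group has $\cC(k)=\{N_k\}$, $\gamma_k=k/(k+1)$ and
\[
N_k=c_N\max\Bigl\{\frac{k^2}M\log^5(k+1)\log^3\frac{SA}\delta,\;
\log\Bigl(Mk\log\frac{SA}\delta\Bigr)\Bigr\},\qquad
\frac1{\eta_{k,t}}=1+\frac{N_k}{4\log(MT_k)}.
\]
\end{itemize}

\subsection{Analysis: optimal value estimation}

\begin{theorem}\label{thm:fed}
Let $\kappa=(T^2/M)^{1/3}$. For all $M,K\ge1$, with probability at least
$1-\delta$,
\begin{equation}\label{eq:main}
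\|Q_{K,N_K}-\Js\|\lesssim\frac{HL^4}{(MT)^{1/3}}+
\begin{cases}
e^{-\kappa/8}&\text{for the first group,}\\
HL^2/T&\text{for the second group.}
\end{cases}
\end{equation}
For either group, the following consequences hold with the same probability.
\begin{enumerate}
\item[(a)] If $T^2\ge27M\log^3(MT)$, then
$\|Q_{K,N_K}-\Js\|\le CHL^4/(MT)^{1/3}$.
\item[(b)] If $\varepsilon\in(0,1]$ and $M\le H^2/\varepsilon^2$, a suitable $K$
gives error at most $\varepsilon$, with per-agent sample complexity and
communication complexity
\[
SAT=\widetilde O\Bigl(\frac{SAH^3}{M\varepsilon^3}\Bigr),\qquad
\sum_{k\le K}|\cC(k)|=\widetilde O\Bigl(\frac H\varepsilon\Bigr).
\]
\end{enumerate}
\end{theorem}

\citet{jiao} state their theorems with $\hsp$ in place of $H$ and with no condition
on $M$. Their appendix, however, assumes that $\hsp$ is at least of constant order.
Their analysis of the first group also uses
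$\eta_{k,N_k}\ge4M\log(MN_k)/(MN_k)^{2/3}$. As step sizes are at most one, this
forces $N_K^2\ge64M\log^3(MN_K)$, which implies the hypothesis of (a). The next
result, proved in Appendix~\ref{app:lower}, shows that no proof can avoid such
conditions.

\begin{proposition}\label{prop}
For each integer $D\ge0$ there is a deterministic weakly communicating MDP with
$\hsp=D$ on which the federated algorithm satisfies, for all $M,K\ge1$,
\[
\|Q_{K,N_K}-\Js\|\ge
\begin{cases}
c\,e^{-C\kappa}&\text{for the first group,}\\
\min\{1,(D+1)/(K+1)\}&\text{for the second group.}
\end{cases}
\]
\end{proposition}

\paragraph{Small span.}
For $D=0$ the error is positive, so $H$ cannot be replaced by $\hsp$. The proof
shows the same for the single-agent schedules.

\paragraph{Many agents.}
Fix $K$ and let $M\to\infty$. The bound in (a) tends to zero, while both lower
bounds stay away from zero. Moreover, if $\varepsilon$ is below a small constant and
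$M\ge H^2/\varepsilon^2$, either lower bound shows that accuracy $\varepsilon$
requires $T\gtrsim H/\varepsilon$. This exceeds $H^3/(M\varepsilon^3)$ by the factor
$M\varepsilon^2/H^2$. The range of $M$ in (b) is therefore the largest possible, up
to logarithmic factors.

\section{Conclusion}

The value-estimation guarantees for single-agent and federated average-reward
Q-learning follow from one comparison with a linear average of independent samples.
Apart from its discount factor, an epoch enters the comparison through two numbers:
a contraction factor $\rho$ and a noise level $w$. Another schedule can be analyzed
by computing these two numbers.

\appendix

\section{Preliminaries}

\paragraph{The bias Q-function.}
Put $h=h^\star-\min_sh^\star(s)$ and $q=r-\Js+Ph$. By \eqref{eq:bellman},
\begin{equation}\label{eq:q}
\max_aq(s,a)=h(s),\qquad 0\le h\le H,\qquad \|q\|\le H,
\end{equation}
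where the last bound holds because $-1\le q(s,a)\le h(s)$.

\paragraph{The averaged update.}
Write $b_k=1-\gamma_k$. Since $c_N$ is large, $0<b_k\le1/2$ for all four schedules.
Fix an epoch and drop its index. All agents use the same value function, and
communication does not change the average table. Hence, in both settings,
\begin{equation}\label{eq:avg}
Q_t=(1-\eta_t)Q_{t-1}+\eta_t\bigl(br+\gamma\Ph_tV_{\iota(t)}\bigr),
\end{equation}
where the stochastic matrix $\Ph_t$ is the average of the agents' sample matrices.
In particular, $0\le Q_t\le1$ at all times.

\paragraph{Hoeffding's inequality.}
If $Z$ is a sum of independent centered variables that lie in intervals of lengths
$c_i$, then $\mathbb P(|Z|>w)\le2\exp(-2w^2/\sum_ic_i^2)$ for $w>0$
\citep{hoeffding}.

\begin{lemma}\label{lem:key}
Let $t_0<\dots<t_n$ be consecutive elements of $\{0\}\cup\cC(k)$, and suppose that
$\eta_t\le\bar\eta$ for $t_0<t\le t_n$. Define
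\[
\alpha_j=1-\prod_{t_{j-1}<t\le t_j}(1-\eta_t),\qquad
\rho=\prod_{j=1}^n(1-b\alpha_j),\qquad w=H\sqrt{\bar\eta L/M}.
\]
With probability at least $1-n\delta/T$,
\[
\|Q_{t_n}-\Js-bq\|\le\rho\,\|Q_{t_0}-\Js-bq\|+(1-\rho)(w+bH)+bw.
\]
\end{lemma}

\begin{proof}
\textbf{Step 1: a learner who knows $\Js$ and $h$.}
Set $q_{t_0}=q$ and
\begin{equation}\label{eq:oracle}
q_t=(1-\eta_t)q_{t-1}+\eta_t\bigl(r-\Js+\Ph_th\bigr).
\end{equation}
Then $q_t-q=\sum_{t_0<i\le t}\omega_i(\Ph_i-P)h$, with deterministic weights
$0\le\omega_i\le\bar\eta$ of sum at most one. Each entry is thus a sum of
independent centered variables, one for each step and agent, whose squared ranges
add up to at most $\sum_iM(\omega_iH/M)^2\le\bar\eta H^2/M$. It exceeds $w$ in
absolute value with probability at most $2e^{-2L}\le\delta/(SAT)$. So, with the
stated probability, $\|q_{t_j}-q\|\le w$ for all $j\le n$. We work on this event.

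\textbf{Step 2: comparing the two learners.}
Let $X_t=Q_t-\Js-bq_t$ and $x_j=\|X_{t_j}\|$. Subtract $\Js$ and $b$ times
\eqref{eq:oracle} from \eqref{eq:avg}. Since $b=\gamma b+b^2$, we get for
$t_{j-1}<t\le t_j$
\[
X_t=(1-\eta_t)X_{t-1}
+\eta_t\Ph_t\bigl[\gamma(V_{t_{j-1}}-\Js-bh)-b^2h\bigr].
\]
Maximizing over actions is nonexpansive, so \eqref{eq:q} gives
\[
\|V_{t_{j-1}}-\Js-bh\|\le\|Q_{t_{j-1}}-\Js-bq\|\le x_{j-1}+bw.
\]
The bracket therefore has norm at most $\gamma x_{j-1}+b(w+bH)$, and so does its
image under $\Ph_t$. The vector $X_{t_j}$ is a convex combination of these images,
with total weight $\alpha_j$, and of $X_{t_{j-1}}$. Hence
\[
x_j\le(1-b\alpha_j)\,x_{j-1}+b\alpha_j\,(w+bH).
\]
It follows that $x_n\le\rho x_0+(1-\rho)(w+bH)$. Replacing $q_{t_n}$ by $q$ costs at
most $bw$.
\end{proof}

\section{Analysis in both settings (Theorems \ref{thm:single} and \ref{thm:fed})}
\label{app:analysis}

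We now substitute the parameters into Lemma~\ref{lem:key}. The next two subsections
prove \eqref{eq:main} for the federated schedules and, with $M=1$, for the
single-agent ones.

\subsection{Analysis for the first group of parameters}

Consider the last epoch. Write $N=N_K\ge T/2$, $R=(MN)^{1/3}$,
$\ell=\log(4MN)\le L$ and $\eta=\eta_{K,N}$, so that
\[
b=\frac{2\ell}R,\qquad\frac1\eta=1+\frac N{8R\ell}.
\]
Consecutive refresh times differ by at most $\ell/\eta$. This is clear for a single
agent, and in the federated case $g_K\le(2\log R+1)/\eta\le\ell/\eta$. Apply
Lemma~\ref{lem:key} from the first refresh time $t_0\ge N/2$ to $t_n=N$. Note that
$N-t_0\ge N/2-\ell/\eta$.

\paragraph{Step 1: the noise level.}
The step sizes decrease for $t\ge2$, so $\eta\le\eta_t\le16M\ell/R^2$ for
$N/2\le t\le N$. This gives $w\le4HL/R$.

\paragraph{Step 2: the contraction factor.}
With $y_j=\eta(t_j-t_{j-1})\le\ell$, we have
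$\alpha_j\ge1-e^{-y_j}\ge y_j/(1+y_j)\ge y_j/(2\ell)$. Therefore
\[
\sum_jb\alpha_j\ge\frac{\eta(N-t_0)}R\ge\frac{\eta N}{2R}-\frac b2
=\Bigl(\frac{2R}N+\frac1{4\ell}\Bigr)^{-1}-\frac b2
\ge\min\Bigl\{\frac N{4R},\,2\ell\Bigr\}-\frac14 .
\]
Since $N/R\ge\kappa/2$, we obtain
$\rho\le\exp(-\sum_jb\alpha_j)\le2e^{-\kappa/8}+2/R$. The lemma, with
$\|Q_{t_0}-\Js-bq\|\le1+bH$ and $\|bq\|\le bH$, now yields
\[
\|Q_{K,N_K}-\Js\|\le\rho+2w+2bH\le\frac{14HL}R+2e^{-\kappa/8}
\]
with probability at least $1-\delta$. As $R^3\ge MT/2$, this proves
\eqref{eq:main}, even with $L$ in place of $L^4$.

\subsection{Analysis for the second group of parameters}\label{app:second}

Here $b_k=1/(k+1)$, and epoch $k$ is a single round with a constant step size
$\eta_k$. In both settings the epoch lengths satisfy, for $k\le K$,
\begin{equation}\label{eq:Nk}
MN_k\ge k^2\log^5(k+1),\qquad N_k\ge2\log k,\qquad N_k\lesssim k^2L^8/M+L.
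\end{equation}
Apply Lemma~\ref{lem:key} with $n=1$ to every epoch. The total failure probability
is at most $K\delta/T\le\delta$.

\paragraph{Step 1: the noise level and the contraction factor.}
We have $\eta_k\le4L/N_k$ and
$N_k\eta_k\ge\frac12\min\{N_k,4\log(MT_k)\}\ge\log k$. Hence
\[
w_k\le\frac{2HL}{k\log^{5/2}(k+1)},\qquad
\gamma_k\le\rho_k=\gamma_k+b_k(1-\eta_k)^{N_k}\le\gamma_k+\frac{b_k}k.
\]

\paragraph{Step 2: summing over epochs.}
Let $e_k=\|Q_{k+1,0}-\Js-q/(k+1)\|$ for $0\le k\le K$, so that $e_0\le2H$. The
initial error $e=\|Q_{k,0}-\Js-b_kq\|$ of epoch $k$ is at most
$e_{k-1}+H/(k(k+1))$, and also at most $2H$. Multiplying the lemma by $k+1$ gives
\[
(k+1)e_k\le\Bigl(k+\frac1k\Bigr)e+\frac H{k+1}+2w_k\le ke_{k-1}+\frac{4H}k+2w_k.
\]
This telescopes to $(K+1)e_K\lesssim HL$, because $\sum_kw_k\lesssim HL$ and
$\log K\le L$. Finally, \eqref{eq:Nk} gives $T\lesssim K^3L^8/M+KL$, so that
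$1/K\lesssim L^{8/3}(MT)^{-1/3}+L/T$. Thus
\[
\|Q_{K,N_K}-\Js\|\le e_K+\frac H{K+1}\lesssim\frac{HL}K
\lesssim\frac{HL^{11/3}}{(MT)^{1/3}}+\frac{HL^2}T,
\]
which proves \eqref{eq:main}.

\subsection{Sample and communication complexity}

\paragraph{Error bounds.}
If $M=1$, the last term of \eqref{eq:main} is $\lesssim HL^2T^{-1/3}$ for every $T$.
This gives the bound in Theorem~\ref{thm:single}. The hypothesis of
Theorem~\ref{thm:fed}(a) says that $\kappa\ge3\log(MT)$. Then $e^{-\kappa/8}$ and
$1/T=\kappa^{-1}(MT)^{-1/3}$ are both at most $(MT)^{-1/3}$, which gives (a).

\paragraph{Number of samples.}
Let $M\le H^2/\varepsilon^2$, as is always the case for a single agent. Let $C\ge2$
be a constant valid in both error bounds, and take the least $K$ with
$(MT)^{1/3}\ge CHL^4/\varepsilon$. Then
$\kappa=(MT)^{2/3}/M\ge4L^8\ge3\log(MT)$, so the error is at most $\varepsilon$.
Moreover,
\begin{equation}\label{eq:MT}
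MT\lesssim H^3L^{12}/\varepsilon^3.
\end{equation}
For $K>1$ this follows from the minimality of $K$ and $N_K\lesssim N_{K-1}$. For
$K=1$ it follows from $T\lesssim L^8$ and the bound on $M$. Taking logarithms in
\eqref{eq:MT} shows that $L\lesssim\log(SAH/(\delta\varepsilon))$, and both sample
complexities follow.

\paragraph{Number of communication rounds.}
For the first federated group, $g_k\ge1/\eta_{k,N_k}$, so
$|\cC(k)|\le1+N_k\eta_{k,N_k}\le9(MN_k)^{1/3}L$. These bounds grow geometrically,
and their sum is $\lesssim(MT)^{1/3}L$. For the second group there are $K$ rounds,
and $K^3\lesssim MT$ by \eqref{eq:Nk}. By \eqref{eq:MT}, both counts are
$\widetilde O(H/\varepsilon)$. This completes the proofs of
Theorems~\ref{thm:single} and~\ref{thm:fed}. \qed

\section{Analysis of the lower bounds (Proposition \ref{prop})}\label{app:lower}

Take states $0,\dots,D$ and a single action that moves $d$ to $(d-1)_+$, where
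$x_+=\max\{x,0\}$. The reward is $1$ in state $0$ and $0$ elsewhere. Then $\Js=1$
and $h^\star(d)=-d$. Each round of epoch $k$ replaces $Q$ by a convex combination
of $Q$ and $b_kr+\gamma_kPQ$. In particular, it multiplies $1-Q(0)$ by at least
$\gamma_k\ge e^{-2b_k}$. For all four schedules, therefore,
\[
1-Q_{K,N_K}(0)\ge\exp\Bigl(-2\sum_{k\le K}b_k|\cC(k)|\Bigr)>0.
\]

For the first federated group, $g_k\ge2\log(1/b_k)\gtrsim\log(4MN_k)$. Hence
\[
b_k|\cC(k)|\le b_k+b_kN_k/g_k\lesssim N_k^{-1/4}+(N_k^2/M)^{1/3}.
\]
Summing the two geometric series gives $\sum_kb_k|\cC(k)|\lesssim1+\kappa$, which
proves the first bound.

For the second group, we claim that $Q_{k+1,0}(d)\le u_k(d):=(k-d)_+/(k+1)$. This
holds for $k=0$. It follows for all $k$ by induction, because $u_{k-1}\le u_k$ and
$b_kr+\gamma_kPu_{k-1}=u_k$. Taking $k=K$ and $d=D$ proves the second bound. \qed

\end{document}
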